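# Dominance Properties of Adaptive Likelihood Weights with Two or More Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive likelihood weights, such as the MAMSE weights, estimate a target distribution by a data-driven mixture of empirical distribution functions. We ask what fraction of the Cramér–von Mises risk such weights can save when the populations are identical, if they may never increase that risk when the populations differ. With two samples of sizes of order $n$, the answer is of exact order $1/\sqrt{\log n}$. If a relative increase $\epsilon$ is tolerated, it is of exact order $\{\log\min(n,1/\epsilon)\}^{-1/2}$. With three or more samples, explicit rank-based weights save a fraction that is bounded away from zero, while strictly lowering the risk for all continuous distributions at every sample size. As consequences, the two-sample MAMSE weights can do harm, splitting an auxiliary sample changes the order of the attainable gain, and a first-order Stein effect exists for distribution functions.

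MSC: primary 62G05; 62C15, secondary 62G30.

Keywords: Weighted Likelihood, Borrowing Strength, Empirical Distribution Function, Stein Effect, Negative Transfer, Cramér–von Mises Loss.

## 1 Introduction

The weighted likelihood of Hu & Zidek (2002) lets samples from other populations contribute to inference on a population of interest. In the setting of Wang & Zidek (2005), each sample receives one weight, chosen from the data. Without a parametric model, the resulting estimate is a mixture of empirical distribution functions (EDFs).

Plante (2008) chooses the weights by minimizing an estimate of the integrated squared error of this mixture. Plante (2009) proves that these minimum averaged mean squared error (MAMSE) weights give consistent estimates even when the other populations are unrelated to the target. Consistency, however, does not tell a user whether the other samples should have been used. Can any adaptive weights be guaranteed never to do worse than the target sample alone, and if so, how much can they gain?

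For normal means, such guarantees come from Stein shrinkage; see George (1986), Green & Strawderman (1991), Rosenman et al. (2020) and Wang & Lin (2026). Guarantees for a common shrinkage factor rely on the condition of Bock (1975): the effective dimension, defined as the trace of the covariance divided by its largest eigenvalue, must exceed 2. Blanchard et al. (2024) obtain nearly optimal convex combinations of sample means as the effective dimension grows. None of this applies to an EDF, whose effective dimension is $\pi^2/6<2$. Berger (1976) avoids the condition by shrinking each coordinate differently, but the result is not a mixture.

With a single sample, Aggarwal (1955), Read (1972), Brown (1988) and Yu (1989) improve on the EDF under losses of Cramér–von Mises type. Their estimates stay within $O(1/n)$ of the EDF, so the fraction of the risk that they save vanishes. Cohen & Kuo (1985) show that the EDF is admissible when the integrating measure is fixed and discrete distributions are allowed. The compromise between a gain at one point and a loss elsewhere is studied for parametric models by Hodges & Lehmann (1952), Bickel (1984) and Armstrong et al. (2025).

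In this paper, we find the order of the best guaranteed gain over all measurable weights, for each number of samples. Section 2 states the problem. Section 3 bounds the gain of every two-sample rule. Section 4 constructs weights that attain this bound with two samples and achieve a constant gain with three or more. Section 5 draws consequences. The risk comparisons hold in finite samples and assume only that the distributions are continuous.

## 2 The Weighted EDF and Safe Weights

Let $X_{ij}$, $i=1,\ldots,m$, $j=1,\ldots,n_i$, be independent, with continuous distributions $F_i$ and EDFs $\hat F_i$. Population 1 is the target. We write $n=n_1$ and assume that $n\ge2$ and $n/A\le n_i\le An$ for a fixed $A\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $A$ and may change from line to line. The same dependence applies to thresholds such as $n_0$, $N_0$ and $\delta_0$.

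A *rule* $\boldsymbol\lambda$ is a measurable function of all the data with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. The mixture
$$\hat G=\sum_{i=1}^m\lambda_i\hat F_i$$
maximizes the weighted likelihood $\prod_{i,j}F(\{X_{ij}\})^{\lambda_i/n_i}$ over all distributions $F$. Since $\hat F_1$ has Cramér–von Mises risk $1/(6n)$, the relative risk of the rule is
$$r(\boldsymbol\lambda;F_1,\ldots,F_m)=6n\,\mathrm E\int(\hat G-F_1)^2\,\mathrm dF_1 .$$

Let $0\le\epsilon\le1/2$. A rule is *$\epsilon$-safe* if $r\le1+\epsilon$ for all continuous $F_1,\ldots,F_m$. Its *gain* is the fraction of the risk that it is guaranteed to save when the populations coincide:
$$\gamma(\boldsymbol\lambda)=1-\sup_F r(\boldsymbol\lambda;F,\ldots,F).$$
We study
$$\Gamma_m(\epsilon)=\sup\{\gamma(\boldsymbol\lambda):\boldsymbol\lambda\text{ is }\epsilon\text{-safe}\},$$
and write $N=\min(n,1/\epsilon)$, with $N=n$ when $\epsilon=0$.

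The norm and inner product of $L^2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathrm{id}(t)=t$. A Brownian bridge has the expansion
$$B(t)=\sum_{k\ge1}\frac{\zeta_k}{\pi k}\sqrt2\sin(\pi kt)\tag{1}$$
with independent standard normal $\zeta_k$. Its terms correspond to the components of Durbin & Knott (1972). Their variances add up to $1/6$ and the largest is $1/\pi^2$, which gives the effective dimension $\pi^2/6$.

## 3 The Limits of Two Samples

We first bound the gain in a normal model, then reduce the two-sample problem to that model. The lemmas are proved in the Appendix.

Let $1=q_1\ge q_2\ge\cdots\ge q_p>0$ satisfy
$$\tau=\sum_kq_k\le1.7,\qquad q_2\le0.3,\qquad q_5\ge0.03.\tag{2}$$
Write $|x|_q^2=\sum_kq_kx_k^2$, and let $D\sim\mathcal N(\theta,I_p)$. For a measurable $g:\mathbb R^p\to[0,1+A]$, define the excess risk
$$\Delta_g(\theta)=\mathrm E_\theta|D-g(D)D-\theta|_q^2-\tau .$$
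The analogue of safety is
$$\Delta_g(\theta)\le\delta\quad\text{whenever }|\theta|_q\le1/\delta.\tag{3}$$

**Lemma 3.1.** *Suppose that (2) and (3) hold with $0<\delta\le\delta_0$. If $|\theta_1|\ge11$ and $|\theta|_q\le1/\delta$, then*
$$\mathrm E_\theta\, g(D)\le C|\theta_1|e^{-\theta_1^2/2}+C\delta^{1/20}+\delta(1+|\theta|_q^2).$$

Such fast decay forces $g$ to concentrate near the hyperplane $D_1=0$, and this limits the gain.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, $\Delta_g(0)\ge-C/\sqrt{\log(1/\delta)}$.*

**Lemma 3.3.** *Let $m=2$ and $N\ge N_0$, and let $\boldsymbol\lambda$ be $\epsilon$-safe with gain $\gamma\ge0$. There exist $q$ and $g$ that satisfy (2) and (3) with $\delta=CN^{-1/80}$, and for which $\Delta_g(0)\le\delta-\gamma$.*

**Theorem 3.1.** *With two samples, every $\epsilon$-safe rule has gain at most $C/\sqrt{\log N}$.*

*Proof of Theorem 3.1.* For large $N$, combine Lemmas 3.2 and 3.3. For bounded $N$, use $\gamma\le1$. □

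## 4 Construction of Safe Weights

Without the first term of (1), the total variance is $\tau_\perp=1/6-1/\pi^2$ and the largest variance is $1/(4\pi^2)$. The effective dimension rises to about $2.58$. Shrinkage is therefore possible towards any distribution that has the same first component as $\hat F_1$.

One auxiliary sample can match that component only approximately, and with small probability. Two auxiliary samples fall on opposite sides of it with probability bounded away from zero, and a mixture of them then matches it exactly.

### 4.1 The Weights

Let $\ell=\log n$ and $e(t)=\sqrt2\sin(\pi t)$. For $i\ge2$, define the rank statistics
$$W_i(t)=\sqrt n\,\{t-\hat F_i(X_{1(\lceil nt\rceil)})\},\qquad V_i=\langle W_i,e\rangle,$$
where $X_{1(j)}$ are the order statistics of Sample 1. In this section and its proofs, sums over samples run from 2 to $m$.

When $m\ge3$, set
$$u_i=\ell\,\Big\{V_i^+\sum_j(V_j^-)^2+V_i^-\sum_j(V_j^+)^2\Big\}$$
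if $\sqrt n\max_{i,j\ge2}\|\hat F_i-\hat F_j\|_\infty\le\ell$, and $u_i=0$ otherwise. Here $V^+$ and $V^-$ are the positive and negative parts. By construction,
$$\sum_iu_iV_i=0.\tag{4}$$
When $m=2$, set instead
$$u_2=(1-|V_2|/w)_+,\qquad w=\frac1{500\sqrt{\log N}}.$$

In both cases, let $u=\sum_iu_i$, $\kappa=\min(1,u)$ and $\alpha_i=u_i/u$, taking equal $\alpha_i$ if $u=0$. With $a=1/40$, put
$$T=\Big\|\sum_i\alpha_iW_i\Big\|^2,\qquad h(s)=\frac{a}{a+s+s^{5/4}/\ell}.$$
We define three rules. In each of them, unspecified auxiliary weights are zero and Sample 1 receives the remaining weight:
$$\begin{aligned}
\lambda_i^{\rm I}&=\kappa\,\alpha_i\,\{h(T)-n^{-5/8}\}_+,\qquad i\ge2,\\
\lambda_2^{\rm II}&=\{n^{-0.21}(1+\|W_2\|^2)^{-4/5}-n^{-1.005}\}_+,\\
\lambda_2^{\rm III}&=1/(2n+1).
\end{aligned}$$
Rule I produces the gain. Rule II pays for the errors of Gaussian approximation in Rule I, and Rule III pays for the truncation of Rule II. Our weights are
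$$\boldsymbol\lambda=\Big(1-\frac2\ell\Big)\boldsymbol\lambda^{\rm I}+\frac1\ell\boldsymbol\lambda^{\rm II}+\frac1\ell\boldsymbol\lambda^{\rm III}\tag{5}$$
for $n\ge n_0$, and $\boldsymbol\lambda=\boldsymbol\lambda^{\rm III}$ for $n<n_0$.

### 4.2 Conditional Risk Bounds

In this subsection, Samples 2 to $m$ are held fixed and $n\ge n_0$. The letter $L$ stands for any factor of the form $C\ell^C$.

Let $G_i$ be the EDF of the values $F_1(X_{ij})$, and define
$$\xi=\sqrt n(G_1-\mathrm{id}),\qquad \eta_i=\sqrt n(\mathrm{id}-G_i),\qquad Z_i=\xi+\eta_i.$$
Then $\xi$ is a uniform empirical process and the $\eta_i$ are fixed functions. Write $R_i=1+\|\eta_i\|$ and $R=R_2$. The conditional relative risk of a rule is $1+6\mathcal E(\boldsymbol\lambda)$, where
$$\mathcal E(\boldsymbol\lambda)=\mathrm E\Big\{\Big\|\sum_i\lambda_iZ_i\Big\|^2-2\Big\langle\sum_i\lambda_iZ_i,\xi\Big\rangle\Big\}.\tag{6}$$

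Given a Brownian bridge $B$, let $Y_i=B+\eta_i$. A star on a quantity from Section 4.1 means that every $W_i$ is replaced by $Y_i$. We obtain $\mathcal E^*$ from (6) by replacing $(\lambda_i,Z_i,\xi)$ with $(\lambda_i^*,Y_i,B)$.

**Lemma 4.1.** *The bridge $B$ can be chosen so that, on an event $\Omega_0$ of probability at least $1-Cn^{-6}$, we have $\|B\|_\infty\le L$, $\|\xi-B\|_\infty\le Ln^{-1/2}$ and, for all $i,j\ge2$,*
$$|V_i-V_i^*|\le LR_in^{-1/2},\qquad|\langle W_i,W_j\rangle-\langle Y_i,Y_j\rangle|\le L\max(R_i,R_j)^{5/3}n^{-1/3}.$$

**Lemma 4.2.** *We have*
$$\mathcal E(\boldsymbol\lambda^{\rm III})\le-\frac1{12n+6},\qquad\mathcal E(\boldsymbol\lambda^{\rm II})\le-c\,n^{-0.21}R^{-8/5}+Cn^{-1.005}.$$
*The first inequality holds for every $n$.*

**Lemma 4.3.** *We have $|\mathcal E(\boldsymbol\lambda^{\rm I})-\mathcal E^*(\boldsymbol\lambda^{\rm I})|\le Cn^{-0.215}R^{-8/5}$ and*
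$$\mathcal E^*(\boldsymbol\lambda^{\rm I})\le-\tfrac18\mathrm E\{\kappa^*h(T^*)^2\}+Cn^{-0.215}R^{-8/5}+wN^{-4},$$
*where the last term is absent when $m\ge3$.*

### 4.3 Main Results

The functional $\mathcal E$ is convex in the rule. Since $n^{-0.215}=o(n^{-0.21}/\ell)$ and $n^{-1.005}=o(1/n)$, Lemmas 4.2 and 4.3 show that, for $n_0$ large enough, the weights (5) satisfy
$$\mathcal E(\boldsymbol\lambda)\le-\frac1{16}\mathrm E\{\kappa^*h(T^*)^2\}-\frac1{24n\ell}+wN^{-4}.\tag{7}$$
The last term is again absent when $m\ge3$.

**Theorem 4.1.** *For all $n\ge2$ and $0\le\epsilon\le1/2$,*
$$\frac c{\sqrt{\log\min(n,1/\epsilon)}}\le\Gamma_2(\epsilon)\le\frac C{\sqrt{\log\min(n,1/\epsilon)}}.$$

*Proof of Theorem 4.1.* The upper bound is Theorem 3.1. For the lower bound, let $n\ge n_0$. We have $6wN^{-4}\le N^{-4}$, and $N^{-4}$ equals either $\epsilon^4$ or $n^{-4}$. Hence (7) shows that the weights (5) are $\epsilon$-safe.

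Suppose that $F_1=F_2$. Then $\mathrm E\|\eta_2\|^2\le A/6$, so $\|\eta_2\|^2\le A$ with probability at least $5/6$. Fix such an $\eta_2$, and let $B^\perp=B-\langle B,e\rangle e$. The independent events $|V_2^*|\le w/2$ and $\|B^\perp\|\le1$ have probabilities at least $cw$ and $1/2$. On their intersection, $\kappa^*\ge1/2$ and $h(T^*)\ge c$. By (7),
$$\gamma(\boldsymbol\lambda)\ge cw-6wN^{-4},$$
which proves the lower bound when $N\ge N_0$, for some $N_0\ge n_0$.

If $n<N_0$, Rule III is $0$-safe and has gain at least $1/(2N_0+1)$. If $n\ge N_0$ and $\epsilon>1/N_0$, use the rule constructed for $\epsilon=1/N_0$. □

**Theorem 4.2.** *Let $m\ge3$. For every $n\ge2$, the weights of Section 4.1 satisfy*
$$\mathrm E\int(\hat G-F_1)^2\,\mathrm dF_1<\frac1{6n}$$
*for all continuous $F_1,\ldots,F_m$, even conditionally on Samples 2 to $m$. Their gain is at least $c$, so that $c\le\Gamma_m(0)\le1$. With equal sample sizes,*
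$$\liminf_{n\to\infty}\gamma(\boldsymbol\lambda)\ge\frac1{20}\Big(1-\frac2m\Big).$$

*Proof of Theorem 4.2.* The strict inequality follows from (7) when $n\ge n_0$, and from Lemma 4.2 otherwise. These bounds also keep the gain away from zero when $n$ is bounded.

Suppose now that the populations coincide. The risk does not depend on their common distribution, because the weights depend only on ranks. Consider any sequence of sample sizes with $n\to\infty$, and pass to a subsequence along which $n/n_i\to v_i\in[1/A,A]$. By Donsker's theorem, the $\eta_i$ converge jointly in law to $-\sqrt{v_i}B_i$, where the $B_i$ are Brownian bridges independent of each other and of $B$.

In this limit, $h(s)$ becomes $a/(a+s)$ and $\kappa^*$ becomes the indicator of the event $\mathcal B$ that the $V_i^*$ take both signs. Since $P(\mathcal B)>0$, the unconditional expectation of $\kappa^*h(T^*)^2$ has a positive limit. By (7), the gain is bounded away from zero.

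For equal sample sizes, $\mathcal B$ is the event that $\langle B,e\rangle$ is neither the smallest nor the largest of $m$ independent and identically distributed variables. Hence $P(\mathcal B)=1-2/m$. Condition on these $m$ variables, with $\mathcal B$ occurring. By (4), $Y=B-\sum_i\alpha_i^*B_i$ is orthogonal to $e$. It is distributed as $\sigma B^\perp$ with $\sigma^2=1+\sum_i\alpha_i^{*2}\le2$, and $\mathrm E(B^\perp\mid Y)=Y/\sigma^2$.

Put $S=\|Y\|^2$ and $U=S/(a+S)$. The conditional mean of the limiting integrand of $-\mathcal E^*(\boldsymbol\lambda^{\rm I})$ is
$$a\,\mathrm E\{2U/\sigma^2-U(1-U)\}.$$
From (1), $\mathrm E\|B^\perp\|^4=\tau_\perp^2+2(1/90-\pi^{-4})<0.006$. The Cauchy–Schwarz inequality then gives
$$\frac{2\,\mathrm EU}{\sigma^2}\ge\frac{2(\mathrm ES)^2}{\sigma^2\,\mathrm E\{S(a+S)\}}\ge\frac{2\tau_\perp^2}{a\tau_\perp+0.012}>0.62.$$

The integrand of $\mathcal E^*$ is bounded by $C(\|B\|^2+\sum_i\|\eta_i\|^2)$, so it is uniformly integrable. Moreover, $\mathcal E(\boldsymbol\lambda^{\rm II})+\mathcal E(\boldsymbol\lambda^{\rm III})\le0$, and $\mathcal E(\boldsymbol\lambda^{\rm I})-\mathcal E^*(\boldsymbol\lambda^{\rm I})\to0$ uniformly. Therefore
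$$\liminf\gamma(\boldsymbol\lambda)\ge6a(0.62-0.25)(1-2/m)\ge(1-2/m)/20.\qquad\square$$

## 5 Consequences

We begin with the MAMSE weights. For two samples of size $n$, the minimizer of the quadratic form in Equation (2) of Plante (2009) is
$$\mu_2=\frac{b_1}{\int(\hat F_1-\hat F_2)^2\,\mathrm d\hat F_1+b_1+b_2},\qquad b_i=\frac1n\int\hat F_i(1-\hat F_i)\,\mathrm d\hat F_1 .$$

**Corollary 5.1.** *There exists $\epsilon>0$ such that, for all large $n$, the MAMSE weights for two samples of size $n$ are not $\epsilon$-safe. The same holds for any sequence of two-sample rules whose gain is bounded away from zero.*

*Proof of Corollary 5.1.* The second statement follows from Theorem 3.1. If $F_1=F_2$, the two empirical processes converge to $(B'\pm B)/\sqrt2$ for independent bridges $B$ and $B'$, and $\mu_2$ converges jointly to $\mu=1/(2+12\|B\|^2)$. The preprocessing step of the MAMSE weights acts with vanishing probability. By uniform integrability, the relative risk tends to
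$$\tfrac12+3\,\mathrm E\{(1-2\mu)^2\|B\|^2\}<1,$$
so the gain has a positive limit. □

The obstacle in Theorem 3.1 comes from giving the same weight to all the auxiliary observations. No additional data are needed to remove it.

**Corollary 5.2.** *Let $m=2$ and $n_2\ge2$. If the two halves of Sample 2 may receive different weights, then there is a $0$-safe rule with gain at least $c$.*

*Proof of Corollary 5.2.* Apply Theorem 4.2 with $m=3$ and $3A$ in place of $A$. □

Finally, we obtain an analogue of the James–Stein phenomenon for one sample.

**Corollary 5.3.** *There is an absolute constant $c>0$ with the following property. For every continuous $F_0$ and every $n\ge2$, some distribution function computed from a sample of size $n$ has Cramér–von Mises risk below $1/(6n)$ at every continuous $F$, and at most $(1-c)/(6n)$ at $F_0$.*

*Proof of Corollary 5.3.* Simulate two samples of size $n$ from $F_0$ and apply Theorem 4.2. Averaging $\hat G$ over the simulated samples does not increase the risk, by Jensen's inequality. □

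## 6 Conclusion

Adaptive weights can save a fixed fraction of the risk of the EDF without ever increasing that risk, and three samples are necessary and sufficient for this. With two samples, the best safe gain is of order $1/\sqrt{\log n}$. In large samples, the least worst-case increase that buys a small two-sample gain $\gamma$ lies between $\exp(-C/\gamma^2)$ and $\exp(-c/\gamma^2)$.

These results identify orders of magnitude. The constants are not optimized, and the threshold $n_0$ given by the proofs is far beyond practical sample sizes. We have not determined the best constant for $m\ge3$, nor the corresponding guarantees for parametric weighted likelihoods.

## A Proofs

**Proof of Lemma 3.1.** We express the risk through a differential operator, in the spirit of Stein (1981), and compare with a supersolution, as Osserman (1957) does for semilinear inequalities.

Let $H(\theta)=\mathrm E_\theta g(D)$, $\rho^2=1+|\theta|_q^2$ and
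$$\mathcal L=\sum_kq_k\Big(\frac{\partial^2}{\partial\theta_k^2}+\theta_k\frac\partial{\partial\theta_k}+1\Big).$$
Differentiating the normal density gives
$$\mathcal LH=\mathrm E_\theta\Big\{g\sum_kq_kD_k(D_k-\theta_k)\Big\},\qquad\Delta_g=\mathrm E_\theta(g^2|D|_q^2)-2\mathcal LH.\tag{8}$$

Since $q_5\ge0.03$, comparison with a $\chi^2_5$ variable gives $\mathrm E_\theta|D|_q^{-4}\le C$. Markov's inequality gives $P_\theta(|D|_q<|\theta|_q/2)\le C|\theta|_q^{-4}$. These two bounds imply $\mathrm E_\theta|D|_q^{-2}\le C/\rho^2$. As $H^2\le\mathrm E_\theta(g^2|D|_q^2)\,\mathrm E_\theta|D|_q^{-2}$, conditions (3) and (8) yield a constant $c_1>0$ with
$$\mathcal LH\ge c_1\rho^2H^2-\delta\qquad\text{for }|\theta|_q\le1/\delta.\tag{9}$$

By symmetry, it suffices to work on the compact set where $x=\theta_1\ge11$ and $|\theta|_q\le1/\delta$. On that set, define
$$J=C_1xe^{-x^2/2}+bx^{-9/5}+\delta\rho^2,\qquad b^{20}=140\,(2/c_1)^{19}\delta.$$
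For $C_1$ large and $\delta_0$ small, $J\ge1+A\ge H$ on the boundary. Direct calculation with (2) gives
$$\begin{aligned}
\mathcal L(xe^{-x^2/2})&=(\tau-2)xe^{-x^2/2}\le0,\\
\mathcal L(x^{-9/5})&=(5.04x^{-2}-1.8+\tau)x^{-9/5}\le-x^{-9/5}/20,\\
\mathcal L(\rho^2)&\le2\tau+2|\theta|_q^2+\tau\rho^2\le6\rho^2.
\end{aligned}$$
Because $x\le\rho$, it follows that
$$\mathcal LJ+\delta\le7\delta\rho^2-b\rho^{-9/5}/20,\qquad J^2\ge4b\delta\rho^{1/5}.$$
If $b\rho^{1/5}\ge2/c_1$, then $c_1\rho^2J^2\ge8\delta\rho^2$. Otherwise, $7\delta\rho^{19/5}\le7\delta\{2/(c_1b)\}^{19}=b/20$, so that $\mathcal LJ+\delta\le0$. In both cases,
$$\mathcal LJ<c_1\rho^2J^2-\delta.\tag{10}$$

Suppose that $t=\max H/J$ exceeds 1. The maximum is attained at an interior point, where $H-tJ$ has a local maximum equal to zero. Hence $\mathcal LH\le t\mathcal LJ$ there. But (9) and (10) give
$$\mathcal LH\ge c_1\rho^2t^2J^2-\delta\ge t(c_1\rho^2J^2-\delta)>t\mathcal LJ,$$
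a contradiction. Thus $H\le J$, which proves the lemma. □

**Proof of Lemma 3.2.** Let $y^2=\log(1/\delta)/40$, and take $\delta_0$ small enough that $11\le2y\le1/\delta$. Put $u=y|D_1|$ and $S=\sum_{k\ge2}q_kD_k^2$.

We have $e^{2y^2}=\delta^{-1/20}$. Lemma 3.1 at the points $(\pm2y,0,\ldots,0)$ and a change of measure therefore give
$$\mathrm E_0(g\cosh2u)\le Cy.\tag{11}$$
By (9), $\mathcal LH\ge-\delta$ at $(\pm y,0,\ldots,0)$. Averaging the two inequalities and using (8),
$$\mathrm E_0[g\{u\sinh u-(D_1^2+S)\cosh u\}]\le\delta e^{y^2/2}=\delta^{79/80}.$$
Now $u\sinh u\ge(u-1)\cosh u$. Also, $D_1^2\cosh u\le2e^{-y}\cosh2u$ when $|D_1|>1$. With (11), we obtain
$$\mathrm E_0\{g\,(u-2-S)\cosh u\}\le\delta^{79/80}+Cye^{-y}\le C/y.$$

Under $\theta=0$, the variable $u$ is independent of $S$ and has density at most $1/y$. By (2), $\mathrm E_0e^{3S/2}=\prod_{k\ge2}(1-3q_k)^{-1/2}\le C$. Hence
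$$\mathrm E_0\{(2+S-u)_+\cosh u\}\le y^{-1}\mathrm E_0\{(2+S)^2e^{2+S}\}\le C/y.$$
Since $g$ is bounded, the last two displays imply
$$\mathrm E_0\{g\,(u-2-S)_+\cosh u\}\le C/y.\tag{12}$$

Finally, $-\Delta_g(0)\le2\mathrm E_0\{g(D_1^2+S)\}$. The event $u\le3+S$ contributes at most $Cy^{-1}\mathrm E_0(3+S)^3\le C/y$. On its complement,
$$D_1^2+S\le u^2+u\le3(u-2-S)\cosh u,$$
and (12) completes the proof. □

**Proof of Lemma 3.3.** Let $K=\lfloor n^{1/40}\rfloor$, $p=K-1$ and $v=n/n_2$. We write $|\cdot|$ for the Euclidean norm.

*Step 1: a multinomial submodel.* Divide $[0,1]$ into $K$ equal cells. The step functions on these cells with integral zero have an orthonormal basis $\phi_1,\ldots,\phi_p$ whose primitives $\Phi_k(t)=\int_0^t\phi_k$ are orthogonal. Order the basis so that $\sigma_k=\|\Phi_k\|^2$ is nonincreasing.

On all functions of integral zero, integration has singular values $1/(\pi k)$. By the min–max principle, $\sigma_k\le(\pi k)^{-2}$, and $\sigma_k\to(\pi k)^{-2}$ for each $k$ as $K\to\infty$. Thus $q_k=\sigma_k/\sigma_1$ satisfies (2) for large $K$. On one cell, the square of a linear function of slope $s$ has integral at least $s^2/(12K^3)$, so $q_p\ge c/K^2$.

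For $\beta_1,\beta_2\in\mathbb R^p$ with $|\beta_i|\le K^3$, let $F_i$ have density $1+n^{-1/2}\sum_k\beta_{ik}\phi_k$. This density is within $K^{7/2}/\sqrt n$ of 1. The vectors $\hat\beta_i$ with entries $\sqrt n\int\phi_k\,\mathrm d\hat F_i$ are equivalent to the cell counts, and hence sufficient.

The linear interpolant of $\hat F_i$ at the cell boundaries is $\mathrm{id}+n^{-1/2}\sum_k\hat\beta_{ik}\Phi_k$. At each point, its difference from $\hat F_i$ has mean zero and variance at most $C/(nK)$. Replace the EDFs by their interpolants, and then replace $\lambda_2$ by its conditional expectation $\bar\lambda$ given the counts. Since $r\le3/2$, the triangle inequality and Jensen's inequality give
$$\sigma_1\mathrm E|\hat\beta_1-\bar\lambda(\hat\beta_1-\hat\beta_2)-\beta_1|_q^2\le\frac{r(\boldsymbol\lambda;F_1,F_2)}6+CK^{-1/2}.\tag{13}$$
The same interpolation bound, for $\hat F_1$ alone with $\beta_1=0$, gives $|\sigma_1\tau-1/6|\le CK^{-1/2}$.

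*Step 2: passage to a normal model.* We use the smoothing device of Carter (2002); see also Ouimet (2021). In each sample, add independent uniform variables on $(-1/2,1/2)$ to the first $K-1$ counts, and subtract their sum from the last count. Rounding recovers the counts, and $\hat\beta_i$ changes by at most $CK^{3/2}/\sqrt n$.

Write the counts of Sample $i$ as $n_ip_j(1+d_j)$, where the cell probabilities $p_j$ lie in $[1/(2K),2/K]$. Where $\sum_jn_ip_jd_j^2\le K^2$, we have $\max_j|d_j|\le CK^{3/2}/\sqrt n$. Stirling's formula then shows that the logarithm of the multinomial probability is
$$-\frac{K-1}2\log(2\pi n_i)-\frac12\sum_j\log p_j-\frac12\sum_jn_ip_jd_j^2+O(K^{7/2}/\sqrt n).$$
Smoothing changes the quadratic term by $O(K^{5/2}/\sqrt n)$, and $P(\chi^2_{K-1}>K^2/2)\le e^{-cK^2}$ for large $K$. The smoothed counts are thus within $CK^{7/2}/\sqrt n$, in total variation, of the normal law with the multinomial mean and covariance.

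The unsmoothed $\hat\beta_i$ have means $\beta_i$, and their covariances differ from $I_p$ and $vI_p$ by at most $CK^4/\sqrt n$ in Frobenius norm. Consequently, the smoothed pair is within total variation distance $CK^4/\sqrt n$ of
$$\mathcal N(\beta_1,I_p)\otimes\mathcal N(\beta_2,vI_p).\tag{14}$$
Extend $\bar\lambda$ by rounding, with the value zero where rounding gives impossible counts. Under both laws, the loss in (13) has second moment at most $CK^{12}$. By the Cauchy–Schwarz inequality, the risk changes by at most $CK^8n^{-1/4}\le CK^{-1/2}$. Hence (13) also holds in the model (14).

*Step 3: removal of the common mean.* In (14), the vectors
$$D=\frac{\hat\beta_1-\hat\beta_2}{\sqrt{1+v}},\qquad M=\frac{v\hat\beta_1+\hat\beta_2}{\sqrt{v(1+v)}}$$
are independent with identity covariances. Call their means $\theta$ and $\mu$, and put $\tilde g=(1+v)\bar\lambda$. If $\mathcal R$ denotes the expectation on the left of (13), then
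$$(1+v)(\mathcal R-\tau)=\mathrm E|D-\tilde gD-\theta|_q^2-\tau-2\sqrt v\,\mathrm E\Big\{\tilde g\sum_kq_k(M_k-\mu_k)D_k\Big\}.\tag{15}$$

Fix $\theta$ with $|\theta|_q\le K$, so that $|\theta|\le CK^2$, and average (15) over $\mu\sim\mathcal N(0,K^4I_p)$. The constraints $|\beta_i|\le K^3$ fail with probability at most $e^{-cK^2}$, while $\mathcal R\le CK^2$ for every $\mu$. This event is therefore negligible. Since $\mathrm E(M-\mu\mid M,D)=M/(1+K^4)$, the last term of (15) averages to $O(1/K)$.

The function $g(D)=\mathrm E(\tilde g\mid D)$ takes values in $[0,1+A]$ and does not depend on $\theta$. Jensen's inequality and (13) give
$$\Delta_g(\theta)\le C(\epsilon+K^{-1/2})\qquad\text{for }|\theta|_q\le K.$$
When $\theta=0$, we have $F_1=F_2$ for every $\mu$. As $6\sigma_1\le1$, this gives $\Delta_g(0)\le-\gamma+CK^{-1/2}$. The lemma follows with $\delta=CN^{-1/80}$, for which $1/\delta\le K$. □

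**Proof of Lemma 4.1.** We use two published results.

- Komlós et al. (1975) construct a bridge $B$ such that $P\{\sqrt n\|\xi-B\|_\infty>C\log n+x\}\le Ce^{-cx}$ for all $x>0$.
- If $X$ is an $L^2$ limit of polynomials of degree at most 2 in jointly normal variables, then $P\{|X|>x(\mathrm EX^2)^{1/2}\}\le Ce^{-cx}$ (Janson, 1997, Theorem 6.7).

The first result and the Gaussian tail of $\|B\|_\infty$ give the two uniform bounds. By the second, it suffices to bound the second moments of the Gaussian error terms below. We also use the fact that, for a finite signed measure $\nu$ on $[0,1]$,
$$\mathrm{var}\Big(\int B\,\mathrm d\nu\Big)\le\int_0^1\nu([0,t])^2\,\mathrm dt.\tag{16}$$

Fix $G=(G_i+G_j)/2$, where $i=j$ is allowed, and put
$$\eta=\sqrt n(\mathrm{id}-G),\qquad W=\sqrt n(\mathrm{id}-G\circ G_1^{-1}),\qquad R_G=1+\|\eta\|.$$
Almost surely, $G_1$ and $G$ have no common atom. Then $W=(W_i+W_j)/2$, and
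$$s\le G\{G_1^{-1}(t)\}\iff t>G_1\{G^{-1}(s)\}.\tag{17}$$

*The linear statistic.* Let $\Psi(t)=\int_0^te$. By (17) and Taylor's formula,
$$\langle W-\eta,e\rangle=\sqrt n\int(\Psi\circ G_1-\Psi)\,\mathrm dG=\int\xi e\,\mathrm dG+O(\|\xi\|_\infty^2/\sqrt n).$$
Hence $\langle W,e\rangle-\langle B+\eta,e\rangle=\int Be\,\mathrm d(G-\mathrm{id})+O(L/\sqrt n)$. Integration by parts and (16) bound the standard deviation of the last integral by $C\|G-\mathrm{id}\|\le CR_G/\sqrt n$. Taking $i=j$ proves the bound on $V_i-V_i^*$.

*The quadratic statistic.* For $f$ with values in $[0,1]$,
$$\{f(t)-t\}^2=\int_0^12(s-t)[\mathbb 1\{s\le f(t)\}-\mathbb 1\{s\le t\}]\,\mathrm ds.$$
Take $f=G\circ G_1^{-1}$ and integrate over $t$ using (17). With $\tilde\eta=\sqrt n(G^{-1}-\mathrm{id})$, we find
$$\|W\|^2=\|\xi\circ G^{-1}+\tilde\eta\|^2.$$
Taking $f=G$ gives $\|\tilde\eta\|=\|\eta\|$. Replacing $\xi$ by $B$ in the display therefore changes it by at most $LR_G/\sqrt n$. Next,
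$$\|B\circ G^{-1}+\tilde\eta\|^2-\|B+\eta\|^2=\int B^2\,\mathrm d(G-\mathrm{id})+2\int B\,\mathrm d\nu,\tag{18}$$
where
$$\nu([0,t])=\int_0^{G(t)}\tilde\eta-\int_0^t\eta=-\frac{\eta(t)^2}{2\sqrt n}.$$
The last equality uses $\int_0^{G(t)}G^{-1}+\int_0^tG=tG(t)$.

By Itô's formula, $\mathrm d(B^2)=2B\,\mathrm d\omega+\{1-2B^2/(1-t)\}\,\mathrm dt$ for a Brownian motion $\omega$. Both coefficients have bounded second moments. After integration by parts, the first term on the right of (18) has root mean square at most $C\|G-\mathrm{id}\|$. By (16), the second has standard deviation at most $\|\eta\|\,\|G-\mathrm{id}\|_\infty$.

Since $G$ is nondecreasing, $|G-\mathrm{id}|$ decreases with slope at most 1 on one side of any point. This gives $\|G-\mathrm{id}\|_\infty^3\le3\|G-\mathrm{id}\|^2$, as in the proof of Lemma 3.3 of Plante (2009). Altogether,
$$\big|\|W\|^2-\|B+\eta\|^2\big|\le LR_G^{5/3}n^{-1/3}$$
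outside an event of probability $Cn^{-6}$. Polarization and a union bound over $i$ and $j$ complete the proof. □

**Comparison of $\mathcal E$ and $\mathcal E^*$.** The next two proofs share the following estimates. Rule II involves only the index $i=2$. Rule I and its starred version vanish unless $\|\eta_i-\eta_j\|_\infty\le\ell$ for all $i,j\ge2$, so we assume this when treating Rule I.

On $\Omega_0$, all the $Z_i$ and $Y_i$ involved have norm at most $LR$. For a probability vector $\alpha$ on the indices involved, write $W_\alpha=\sum_i\alpha_iW_i$ and $Y_\alpha=\sum_i\alpha_iY_i$. We have $R\le\|Y_\alpha\|+L$. With Lemma 4.1, this gives, for large $n$ and uniformly in $\alpha$,
$$\big|\|W_\alpha\|^2-\|Y_\alpha\|^2\big|\le LR^{5/3}n^{-1/3},\qquad1+\min(\|W_\alpha\|^2,\|Y_\alpha\|^2)\ge R^2/L.\tag{19}$$

Suppose that, on $\Omega_0$, the auxiliary weights satisfy $\lambda_i,\lambda_i^*\le b\le L/R$ and $|\lambda_i-\lambda_i^*|\le b'$. Then $\sum_i\lambda_iZ_i$ and $\sum_i\lambda_i^*Y_i$ have norms at most $LRb$, and they differ by at most $L(Rb'+bn^{-1/2})$. Outside $\Omega_0$, the integrands of $\mathcal E$ and $\mathcal E^*$ are bounded by $C(n+\|B\|^2)$. Therefore
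$$|\mathcal E-\mathcal E^*|\le LR(b'+bn^{-1/2})+Cn^{-2}.\tag{20}$$
If the auxiliary weights vanish on $\Omega_0$, both $\mathcal E$ and $\mathcal E^*$ are $O(n^{-2})$.

**Proof of Lemma 4.2.** Every distribution function on $[0,1]$ is a mixture of unit steps, so convexity gives $\|\eta_2\|^2\le n/3$. For the constant $\lambda=1/(2n+1)$,
$$\mathcal E(\boldsymbol\lambda^{\rm III})=\lambda^2(1/6+\|\eta_2\|^2)-\lambda/3\le-1/(12n+6).$$

For Rule II, put $f(s)=n^{-0.21}(1+s)^{-4/5}$ and $\psi=(f-n^{-1.005})_+$. We treat two cases.

*Case 1: $R>n^{0.498}$.* Here $n^{-0.21}R^{-8/5}\le n^{-1.0068}$. By (19), the weight vanishes on $\Omega_0$. Thus $\mathcal E=O(n^{-2})$, which implies the claimed bound.

*Case 2: $R\le n^{0.498}$.* By (19), we may apply (20) with $b=Ln^{-0.21}R^{-8/5}$ and $b'=LbR^{-1/3}n^{-1/3}$. This gives
$$|\mathcal E-\mathcal E^*|\le Ln^{-0.21}R^{-8/5}(R^2/n)^{1/3}+Cn^{-2}=o(n^{-0.21}R^{-8/5}).$$
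Stein's identity states that $\mathrm E\{X\varphi(X)\}=\sigma^2\mathrm E\varphi'(X)$ for $X\sim\mathcal N(0,\sigma^2)$ and $\varphi$ absolutely continuous with $\mathrm E|\varphi'(X)|<\infty$. Applying it to each term of (1), with $s=\|Y_2\|^2$,
$$\mathcal E^*\le\mathrm E\{s\psi(s)^2-\psi(s)/3+4s|\psi'(s)|/\pi^2\}.$$
Where $\psi>0$, we have $sf\le n^{-0.01}$ and $s|f'|\le4f/5$. Since $1/3-16/(5\pi^2)>0.009$, the integrand is at most $-f/200+n^{-1.005}$ there for large $n$. The same bound is immediate where $\psi=0$. Finally, Jensen's inequality gives $\mathrm Ef(\|Y_2\|^2)\ge cn^{-0.21}R^{-8/5}$. □

**Proof of Lemma 4.3.** Put $\psi=(h-n^{-5/8})_+$. We have
$$h(s)\le L(1+s)^{-5/4},\qquad|h'(s)|\le L(1+s)^{-9/4}.$$
Since $R\le1+\sqrt n$, terms of order $n^{-2}$ are $O(n^{-0.215}R^{-8/5})$.

If $R>n^{0.255}$, then (19) shows that both versions of the weights vanish on $\Omega_0$. Moreover, $\mathrm E\{\kappa^*h(T^*)^2\}\le LR^{-5}+Cn^{-6}$. Both claims follow, so we assume from now on that $R\le n^{0.255}$.

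*The approximation.* On $\Omega_0$, the map $\alpha\mapsto\|Y_\alpha\|^2$ has Lipschitz constant $LR$ on the simplex. Hence $\alpha\mapsto\alpha_i\psi(\|Y_\alpha\|^2)$ is bounded by $LR^{-5/2}$ and has Lipschitz constant $LR^{-5/2}$. The derivatives of $\alpha$ with respect to $(u_2,\ldots,u_m)$ are $O(1/u)$, and $\kappa\le u$. Thus $\kappa\alpha_i\psi(\|Y_\alpha\|^2)$ also has Lipschitz constant $LR^{-5/2}$ as a function of $(u_2,\ldots,u_m)$.

The $u_i$ are in turn $L$-Lipschitz functions of $(V_2,\ldots,V_m)$. For $m=2$, this is because $1/w\le L$. For $m\ge3$, the vectors $V$ and $V^*$ lie in the convex set where $\max_{i,j}|V_i-V_j|\le\ell$. On that set, the $u_i$ vanish unless every $|V_i|\le\ell$, which gives the claim.

By Lemma 4.1 and (19), we may therefore apply (20) with
$$b=LR^{-5/2},\qquad b'=L(R^{-3/2}n^{-1/2}+R^{-17/6}n^{-1/3}).$$
As $R^{11/10}\le n^{0.2805}$, we obtain
$$|\mathcal E-\mathcal E^*|\le L(R^{-1/2}n^{-1/2}+R^{-11/6}n^{-1/3})+Cn^{-2}\le Cn^{-0.215}R^{-8/5}.$$

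*The Gaussian risk.* Condition on $B_e=\langle B,e\rangle$. This fixes $\kappa^*$ and $\alpha^*$. Let $Y=Y_{\alpha^*}$ and $s=T^*=\|Y\|^2$. Applying Stein's identity to the terms $k\ge2$ of (1), and using $\kappa^*\le1$, we get
$$\mathcal E^*\le-\mathrm E\big[\kappa^*\{2\tau_\perp\psi-s|\psi'|/\pi^2-s\psi^2\}\big]+2\,\mathrm E\big(\kappa^*\psi\,|\langle Y,e\rangle B_e|\big).\tag{21}$$
For the untruncated function $h$,
$$2\tau_\perp h-\frac{s|h'|}{\pi^2}-sh^2=h\;\frac{2\tau_\perp a+(2\tau_\perp-\pi^{-2}-a)s+(2\tau_\perp-\frac54\pi^{-2})s^{5/4}/\ell}{a+s+s^{5/4}/\ell}.$$
Both coefficients in parentheses exceed $1/250$, and $2\tau_\perp>1/250+1/8$. The expression is thus at least $h/250+h^2/8$. Considering separately the cases $\psi>0$ and $\psi=0$, the braces in (21) are at least
$$h/250+h^2/8-n^{-5/8}.$$
Here $n^{-5/8}\le n^{-0.217}R^{-8/5}$, because $R\le n^{0.255}$.

When $m\ge3$, the last term of (21) vanishes by (4). When $m=2$, we have $|\langle Y,e\rangle|\le w$ wherever $\kappa^*>0$. On the event $|B_e|\le\sqrt{\log N}$, the last term is then absorbed by $\kappa^*h/250$. Since $B_e\sim\mathcal N(0,\pi^{-2})$, the complementary event contributes at most
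$$2w\,\mathrm E\big[|B_e|\,\mathbb 1\{|B_e|>\sqrt{\log N}\}\big]\le wN^{-\pi^2/2}\le wN^{-4}.\qquad\square$$
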